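# The Price of a Large Budget in Workflow Resiliency

Claude

*Autonomous unpublished manuscript*

## Conditionally Tight Bounds for Static and One-shot Resiliency under User-Independent Constraints

**Abstract.** A workflow with $k$ steps is resilient if it can be completed after an adversary removes up to $t$ users. Fong located static and one-shot resiliency in the polynomial hierarchy, and called for algorithms that do not assume a small budget $t$. It was not known what a large budget must cost.

This work settles the question, up to a constant factor in the exponent, for user-independent constraints and budgets exponential in $k$. Fix $0<\alpha\le 1$ and suppose $t\ge 2^{\alpha k}$. Under the Exponential Time Hypothesis (ETH), the optimal $\kappa$ in a running time of $2^{\kappa t}\cdot\mathrm{poly}$ is $\Theta(\log(1/\alpha)+\sqrt{1-\alpha})$ for both notions. Under the Strong ETH, it is $(1+o(1))\log(1/\alpha)$ as $\alpha\to0$. The algorithms are unconditional. We also show that, under ETH, the dependence on $k$ alone must be doubly exponential, even if the only constraint is that at most three users take part.

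## 1 Introduction

A workflow authorization policy says who may perform each step of a business process, and which combinations of assignments are allowed. A policy that is satisfiable when everyone is at work may become unsatisfiable when some users are absent. Wang and Li [20] introduced workflow resiliency to detect this. In *static* resiliency, an adversary removes up to $t$ users before execution begins. Fong [9] added *one-shot* resiliency, in which the adversary also chooses the moment of removal. He proved the two problems complete for $\Pi_2^p$ and $\Sigma_3^p$ respectively.

Such completeness results let the number $k$ of steps grow freely. In practice $k$ is small, and most constraints are *user-independent*: they depend only on which steps share a user. For these constraints, Crampton *et al.* [4] showed that Wang and Li's problems are fixed-parameter tractable (FPT) in $k+t$. For static resiliency, a search tree with $k^t$ leaves suffices: find a valid plan, guess which of its users is removed, and repeat.

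Fong objected that $t$ need not be small, giving the example of a budget equal to 5% of the users. He therefore proposed encodings in Answer Set Programming (ASP) that make no assumption about $t$. This leaves open how well *any* method can cope with a large budget.

The answer depends on how $t$ compares with $2^k$, the number of ways in which a user can be authorized. The base $k$ of the search tree can be lowered to about $k/\log t$, and it can be made to approach $1$ as $\log t$ approaches $k$. Under standard hypotheses, both rates are optimal.

We make three contributions. All concern user-independent constraints, and all apply to both static and one-shot resiliency.

1. In §4 we give two algorithms for budgets $t\ge2^{\alpha k}$, with $\alpha$ fixed. Together they run in time $2^{\kappa t}\cdot\mathrm{poly}$, where $\kappa=O(\log(1/\alpha)+\sqrt{1-\alpha})$.
2. In §5 we prove a matching lower bound for every $\alpha$ under ETH. Under the Strong ETH we also match the leading constant as $\alpha\to0$. The logarithmic term needs only one cardinality constraint. The square-root term uses a specially designed constraint.
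3. In §5.3 we consider the single constraint "at most three users take part." Under ETH it already requires time exponential in $t$ for every $\alpha<1$, even with a 5% budget. As a function of $k$ alone, it requires time $2^{2^k/k^{O(1)}}$.

## 2 Background: Resiliency and Exponential Time

Logarithms are binary, $[j]=\{1,\dots,j\}$, and $H$ is the binary entropy function. The notation $O^*$ hides factors polynomial in the input size. All algorithms are deterministic.

### 2.1 Workflow Resiliency

A **policy** $W=(S,\preceq,U,A,C)$ consists of a partially ordered set $S$ of $k$ steps, a set $U$ of $n$ users, an authorization relation $A\subseteq S\times U$, and a set $C$ of constraints. We write $A(u)$ for the set of steps for which $u$ is authorized.

A **plan** is a map $\theta:S\to U$. It is **valid** if it respects $A$ and satisfies $C$. It **avoids** $\Delta\subseteq U$ if it uses no member of $\Delta$. The **block** of a user $u$ is $\theta^{-1}(u)$. Constraints may be given in any form that allows a plan to be tested in polynomial time.

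**Definition 2.1** ([20], [9]). The pair $(W,t)$ is in **SRCP** (static resiliency) if every set of at most $t$ users is avoided by some valid plan.

It is in **ORCP** (one-shot resiliency) if Player 1 can always win the following game. Player 1 assigns the steps one at a time, in an order consistent with $\preceq$. At most once, just before an assignment, Player 2 may **strike** by removing at most $t$ users. Those users cannot be assigned any further steps. Player 1 wins by completing a valid plan.

Since Player 2 may strike at the outset, $\mathrm{ORCP}\subseteq\mathrm{SRCP}$.

A constraint is **user-independent (UI)** if its satisfaction is invariant under permutations of $U$ [3]. *All policies in this paper have only UI constraints.* We use two consequences.

- A valid plan remains valid when a block is handed to an unused user who is authorized for all of it.
- In time $O^*(2^{O(k\log k)})$, one can find a valid plan avoiding a given set, or report that there is none. One tries every partition of $S$ and matches its blocks to distinct users [15].

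The cardinality constraint $\mathsf{atmost}(r)$ requires that a plan use at most $r$ users. The type-2 entailment constraint $\mathsf{ent}(=,\{s\},T)$ requires that $\theta(s)\in\theta(T)$. Both are UI. We call a policy **simple** if its steps are unordered and $C$ is of one of two kinds: a single cardinality constraint, or a set of such entailment constraints.

### 2.2 Hardness Assumptions

We use ETH and the Strong ETH (SETH) only through the following consequences of the sparsification lemma. A **$(q,f)$-formula** is a $q$-CNF formula in which each variable occurs in at most $f$ clauses. Let $N$ denote its number of variables.

**Theorem 2.2** ([12, 13, 14]).

1. *Under ETH, there are $\sigma>0$ and $f$ such that satisfiability of $(3,f)$-formulas cannot be decided in time $O(2^{\sigma N})$.*
2. *Under SETH, for every $\sigma<1$ there are $q$ and $f$ such that satisfiability of $(q,f)$-formulas cannot be decided in time $O(2^{\sigma N})$.*
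3. *Under ETH, there is $\sigma>0$ such that Vertex Cover on $m$-vertex graphs of maximum degree three cannot be decided in time $O(2^{\sigma m})$.*

## 3 The Budget Exponent

**Definition 3.1.** Let $0<\alpha\le1$. An instance $(W,t)$ is **$\alpha$-large** if $t\ge2^{\alpha k}$. The **budget exponent** $\kappa(\alpha)$ of SRCP is the infimum of all $\kappa\geq 0$ such that $\alpha$-large instances with UI constraints can be decided in time $O^*(2^{\kappa t})$. The budget exponent of ORCP is defined likewise.

Every bound on $\kappa(\alpha)$ below holds for both problems. Our main result is the following.

**Theorem 3.2.** *Under ETH,*
$$\kappa(\alpha)=\Theta\Big(\log\frac1\alpha+\sqrt{1-\alpha}\Big)\qquad(0<\alpha\le1),$$
*with constants independent of $\alpha$. Under SETH, $\kappa(\alpha)=(1+o(1))\log(1/\alpha)$ as $\alpha\to0$. Both upper bounds are unconditional.*

*Proof.* We assemble the theorems of §4 and §5. On $\alpha$-large instances, $k^2=o(t)$. Theorem 4.1 therefore gives $\kappa(\alpha)\le\log\lambda+\log\log\lambda+O(1)$, where $\lambda=\max\{2,1/\alpha\}$. This proves the upper bounds for $\alpha\le35/36$. For larger $\alpha$, Theorem 4.2 gives $\kappa(\alpha)\le27\sqrt{1-\alpha}$.

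Theorem 5.1 gives the lower bounds for $\alpha$ below some constant. Above that constant, $\log(1/\alpha)=O(\sqrt{1-\alpha})$, and Theorem 5.2(1) applies. ∎

For Fong's example of a 5% budget, there is a threshold at $k=\log n$.

**Corollary 3.3.** *Consider SRCP or ORCP with UI constraints, $t=\lfloor n/20\rfloor$, and $k\le(1+\eta)\log n$.*

1. *For every $\varepsilon>0$ there is $\eta>0$ for which time $O^*(2^{\varepsilon n})$ suffices.*
2. *Under ETH, for every $\eta>0$ there is $\varepsilon>0$ for which it does not.*

*Proof.* For small $\eta$ and large $n$, these instances are $(1-2\eta)$-large, so (1) follows from Theorem 4.2. For (2), apply Theorem 5.2(2) with $\alpha=1/(1+\eta)$. ∎

## 4 Algorithms for Large Budgets

This section proves two results.

**Theorem 4.1.** *Let $t\ge2$ and $\lambda=\max\{2,k/\log t\}$. With UI constraints, SRCP can be decided in time $O^*\big(2^{O(k\log k)}(c_1\lambda\log\lambda)^t\big)$, for an absolute constant $c_1$. The same holds for ORCP with $2^{O(k^2)}$ in place of $2^{O(k\log k)}$.*

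**Theorem 4.2.** *Fix a rational $0<\delta\le1/36$. With UI constraints, $(1-\delta)$-large instances of SRCP and ORCP can be decided in time $O^*(2^{27\sqrt\delta\,t})$.*

### 4.1 Blockers and Cores

A **blocker** is a set of users that no valid plan avoids. Both algorithms solve the following problem.

> **Problem:** BLOCK
>
> **Instance:** A policy $W$, a set $Z$ of *protected* users, and a budget $t$.
>
> **Task:** Find the least size of a blocker disjoint from $Z$, or report that there is none of size at most $t$.

**Lemma 4.3.** *An instance of SRCP reduces to one instance of BLOCK, and an instance of ORCP reduces to $2^{O(k^2)}$ of them. The values of $k$, $n$ and $t$ are unchanged.*

*Proof.* For SRCP, take $Z=\emptyset$.

For ORCP we use Fong's characterization [9, §4.2]. Player 1 wins if and only if there is a complete valid sequence of moves with the following property: for every proper prefix $\tau$ and every set $\Delta$ of at most $t$ users, some valid plan extends $\tau$ and gives no further step to $\Delta$. For necessity, take the moves of a winning strategy when Player 2 never strikes. For sufficiency, follow the sequence until the strike and then follow the extension.

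Users with the same set $A(u)$ are interchangeable. We may therefore draw the sequence from $k$ fixed users of each kind, or from all of them if there are fewer. This leaves at most $k!\,(k2^k)^k=2^{O(k^2)}$ sequences.

Fix a proper prefix $\tau$, let $Z$ be its set of users, and let $R\subseteq Z$. Form a policy $W_{\tau,R}$ by changing the authorizations as follows. Each step of $\tau$ is authorized only to the user assigned to it. The users in $R$ lose their authorizations for all other steps.

A strike $\Delta$ with $\Delta\cap Z=R$ succeeds after $\tau$ exactly when $\Delta\setminus Z$ is a blocker of $W_{\tau,R}$. It thus suffices to solve BLOCK on each $(W_{\tau,R},Z,t)$ and compare the answer with $t-|R|$. ∎

Fix $0<\beta\le1/2$. The **core** of a plan is the set of users whose blocks have more than $\beta k$ steps. A core has fewer than $1/\beta$ members. The next lemma says that, after an initial guess, the adversary need only attack cores.

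**Lemma 4.4.** *Let $M=2^{H(\beta)k}$. One can list at most $(t+k)^{kM}$ sets of users, called **seeds**, in time $O^*(2^k)$ each, so that the following holds. Every blocker $\Delta$ of size at most $t$ contains a seed $F$ such that $\Delta$ meets the core of every valid plan that avoids $F$.*

*Proof.* Call a nonempty set $B\subseteq S$ *small* if $|B|\le\beta k$. There are at most $M$ small sets. Let $U_B$ be the set of users authorized for all of $B$.

A seed is a union of sets $F_B$, one for each small $B$. Each $F_B$ is either empty, or a subset of $U_B$ with $|F_B|\le t$ and $|U_B\setminus F_B|<k$. The second option requires $|U_B|<t+k$. Hence there are at most $1+(t+k)^{k-1}\le(t+k)^k$ choices for $F_B$.

Given $\Delta$, put $F_B=U_B\cap\Delta$ if $|U_B\setminus\Delta|<k$, and put $F_B=\emptyset$ otherwise. Let $F$ be the resulting seed. Suppose that a valid plan avoids $F$ and that its core misses $\Delta$.

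Take any user $u\in\Delta$ of this plan. Its block $B$ is small. Since $u\notin F$, we have $|U_B\setminus\Delta|\ge k$. The plan uses at most $k-1$ users besides $u$, so we can hand $B$ to an unused member of $U_B\setminus\Delta$. Doing this for each such $u$ in turn gives a valid plan that avoids $\Delta$, a contradiction. ∎

### 4.2 Arbitrary Budgets

*Proof of Theorem 4.1.* By Lemma 4.3, it suffices to solve BLOCK within the time stated for SRCP.

If $t<k^8$, then $\lambda\ge k/(8\log k)$, so $k=O(\lambda\log\lambda)$. The search tree of §1, branching only on unprotected users, is fast enough.

Otherwise, let $d\ge2$ be the least integer with $H(1/d)\le1/(2\lambda)$. Since $H(1/d)\le(\log d+2)/d$, we have $d=O(\lambda\log\lambda)$. Take $\beta=1/d$. Then $M\le\sqrt t$, and the number of seeds is at most $2^{t^{5/8}\log(2t)}=2^{O(t)}$.

Start a search from each seed that has size at most $t$ and is disjoint from $Z$. If the current set is a blocker, record it. Otherwise, if it has fewer than $t$ members, find a valid plan that avoids it, and branch on which unprotected member of the core to add.

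Let $\Delta$ be a least blocker disjoint from $Z$, with $|\Delta|\le t$. By Lemma 4.4, some branch stays inside $\Delta$ until it records a blocker. Each search tree has depth at most $t$ and branching factor less than $d$. ∎

### 4.3 Budgets Close to $2^k$

We now prove Theorem 4.2. Put $\gamma=\sqrt\delta$ and $\beta=1/2-\gamma$. Since $t\ge2^{(1-\delta)k}$, we have $k\le2\log t$. We may assume that $t$ exceeds any constant depending on $\delta$, since Theorem 4.1 otherwise gives polynomial time. The standard inequality $H(1/2-\gamma)\le1-2\gamma^2$ gives
$$M\le2^{(1-2\delta)k}\le t^{1-\delta}.\tag{1}$$
Both the number of seeds and the overhead of Lemma 4.3 are therefore $2^{o(t)}$.

**From cores to a graph.** Fix a seed $F$ disjoint from $Z$, and consider the cores of the valid plans that avoid $F$. As $\beta\ge1/3$, each has at most two members. We can list them in time $O^*(2^{O(k\log k)})$: for each candidate core and each partition of $S$, one matching computation suffices.

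If some core lies inside $Z$, discard $F$. Otherwise, call a user *forced* if it is the only unprotected member of some core. Define a graph $G$ as follows. Its vertices are the users that are not protected, not forced, and not in $F$. Its edges are the two-element cores among these users.

Write $\mathrm{vc}(G)$ for the least size of a vertex cover. The least set that contains $F$, misses $Z$, and meets all these cores has size
$$|F|+\#\{\text{forced users}\}+\mathrm{vc}(G).$$
Any such set is a blocker. By Lemma 4.4, minimizing over the seeds solves BLOCK. It remains to compute $\mathrm{vc}(G)$ when it is at most $t$.

The key observation is that $G$ has little room: it must fit among only $2^k$ sets of steps. This forces every low-degree induced subgraph to have a cover containing little more than half of its vertices.

**Lemma 4.5.** *Let $G'$ be an induced subgraph of $G$ with $\nu\le2t$ vertices, no isolated vertices, and maximum degree $d\ge1$. Then*
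$$\mathrm{vc}(G')\le\nu/2+2\gamma t+5\delta dt.$$

*Proof.* For each edge $e$ of $G'$, fix a valid plan $\theta_e$ that avoids $F$ and has core $e$. For $u\in e$, let $B(u,e)$ be the block of $u$ in $\theta_e$.

At most $d+k$ vertices of $G'$ are authorized for all of $B(u,e)$. Indeed, let $e=uv$, and let $u'$ be such a vertex that $\theta_e$ does not use. Handing the block to $u'$ gives a valid plan that avoids $F$ and has core $\{u',v\}$. So $u'$ is a neighbour of $v$.

Call $u$ *wasteful* if $|A(u)\setminus B(u,e)|>2\delta k$ for some edge $e\ni u$ of $G'$. For each wasteful $u$, fix such an edge and consider the family
$$\mathcal I_u=\{T : B(u,e)\subseteq T\subseteq A(u)\}.$$
It has more than $2^{2\delta k}$ members. If $T\in\mathcal I_u\cap\mathcal I_{u'}$, then $u'$ is authorized for all of $B(u,e)$. So each $T\subseteq S$ lies in at most $d+k$ of these families. By (1), for large $t$ the number of wasteful vertices is at most
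$$(d+k)\,2^{(1-2\delta)k}\le d(1+2\log t)\,t^{1-\delta}\le\delta dt.$$

Pick a step $s$ uniformly at random, and build a vertex cover in three stages.

1. Take all wasteful vertices.
2. Take all vertices not authorized for $s$. Every vertex is authorized for more than $\beta k$ steps, so the expected number is at most $(1/2+\gamma)\nu\le\nu/2+2\gamma t$.
3. Take one end of each edge that is still uncovered.

An edge $e=uv$ reaches the third stage only if neither end is wasteful and $s\in A(u)\cap A(v)$. The blocks $B(u,e)$ and $B(v,e)$ are disjoint, so for non-wasteful ends $|A(u)\cap A(v)|\le4\delta k$. There are at most $dt$ edges. Hence the third stage takes at most $4\delta dt$ vertices in expectation. Adding the three bounds proves the lemma. ∎

**Lemma 4.6.** *If $\mathrm{vc}(G)\le t$, a minimum vertex cover of $G$ can be found in time $O^*(2^{26.5\gamma t})$.*

*Proof.* Let $\mathrm{lp}(G')$ be the least weight of a fractional vertex cover of a graph $G'$. It is always a multiple of $1/2$.

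We use the Nemhauser–Trotter reduction [17], in the form of [16, Lemmas 1 and 2]. In polynomial time, it puts a set $K$ of vertices into the cover and leaves an induced subgraph that contains all edges not covered by $K$. Both $\mathrm{vc}$ and $\mathrm{lp}$ drop by exactly $|K|$. In the remaining graph, the all-$\frac12$ vector is the unique optimal fractional cover. In particular, that graph has no isolated vertices.

A **run** first reduces $G$. While the graph is nonempty, it picks the first vertex $v$ of maximum degree, makes one of two moves, and reduces again.

- A *light* move puts $v$ into the cover and deletes it.
- A *heavy* move puts all neighbours of $v$ into the cover, and deletes them together with $v$.

Every run outputs a vertex cover, and some run outputs a minimum one. Fix such an optimal run. It has $J\le t$ moves. Number them *backwards*, so that the last move has number 1.

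Each move lowers the gap $\mathrm{vc}-\mathrm{lp}$ by at least $1/2$. To see this, suppose the move takes a set $K$ and turns $G'$ into $G''$. By optimality, $\mathrm{vc}(G'')=\mathrm{vc}(G')-|K|$. Extend an optimal fractional cover of $G''$ by the value 1 on $K$, and by the value 0 on $v$ if the move is heavy. The result is a fractional cover of $G'$ other than the all-$\frac12$ vector. Hence $\mathrm{lp}(G'')+|K|\ge\mathrm{lp}(G')+1/2$.

Reductions preserve the gap, so the gap is at least $j/2$ just before move $j$. The graph at that point has $\nu=2\,\mathrm{lp}\le2t$ vertices. Let $d_j$ be its maximum degree. Lemma 4.5 gives
$$j\le4\gamma t+10\delta d_jt.$$
Thus either $j\le8\gamma t$ or $j\le20\delta d_jt$. A heavy move $j$ puts $d_j$ vertices into the cover, so these $d_j$ sum to at most $t$. Therefore
$$\sum_{j\text{ heavy}}j\;\le\;(8\gamma t)^2+20\delta t^2\;=\;84\delta t^2=:Q.$$

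For any $x>0$, the number of sets of positive integers with sum at most $Q$ is at most
$$\exp(xQ)\prod_{j\ge1}\big(1+\exp(-xj)\big)\le\exp(xQ+1/x).$$
Taking $x=Q^{-1/2}$ gives $\exp(2\sqrt Q)\le2^{26.5\gamma t}$.

A run is determined by $J$ and the set of its heavy moves. The algorithm simulates the run for every $J\le t$ and every subset of $[J]$ with sum at most $Q$. It ignores simulations that do not end after exactly $J$ moves, and returns the smallest cover found. ∎

If $\mathrm{vc}(G)>t$, the same procedure finds no cover of size at most $t$. Multiplying its running time by the $2^{o(t)}$ overhead proves Theorem 4.2.

## 5 Lower Bounds

We now show that neither algorithm can be improved substantially.

**Theorem 5.1.** *The following hold for SRCP and ORCP, even on simple policies of either kind.*

1. *Under ETH, $\kappa(\alpha)=\Omega(\log(1/\alpha))$ as $\alpha\to0$.*
2. *Under SETH, $\kappa(\alpha)\ge(1-o(1))\log(1/\alpha)$ as $\alpha\to0$.*
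3. *Under SETH, there is no algorithm with running time $O^*(2^{k^b}k^{(1-\varepsilon)t})$, for any constants $b\geq 1$ and $0<\varepsilon<1$.*

**Theorem 5.2.** *Under ETH, the following hold for SRCP and ORCP.*

1. *For $0<\alpha<1$, $\kappa(\alpha)=\Omega(\sqrt{1-\alpha})$.*
2. *The weaker bound $\kappa(\alpha)=\Omega(1-\alpha)$ holds on simple policies of either kind with $t=n/20$. The cardinality constraint can be taken to be $\mathsf{atmost}(3)$.*
3. *For some constant $b$, the policies in (2), with no restriction relating $t$ to $k$, admit no algorithm with running time $O^*(2^{2^k/k^b})$.*

Part (3) is tight up to a polynomial factor in the exponent, by an argument from [6, Theorem 3]. Among the unprotected users with a given set $A(u)$, a least blocker removes either none or all but fewer than $k$. Up to symmetry, BLOCK thus has at most $(k+1)^{2^k}$ candidate solutions.

### 5.1 From Cover Systems to Workflows

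A **cover system** consists of a nonempty set $X$, a set $V$ of users, a set $A(v)\subseteq X$ *held* by each $v\in V$, and an integer $r\ge1$. A **team** is a set of at most $r$ users who together hold all of $X$. The system is **$t$-robust** if every set of at most $t$ users is disjoint from some team.

**Lemma 5.3.** *Given a cover system and a budget $t$, one can construct a simple policy $W$ of either kind, with $|X|+r+1$ steps and $|V|+t+3$ users, such that the following are equivalent:*

- *the system is $t$-robust;*
- *$(W,t+1)\in\mathrm{ORCP}$;*
- *$(W,t+1)\in\mathrm{SRCP}$.*

*The construction takes time polynomial in the size of $W$.*

*Proof.* The policy has the following components.

1. The steps are $X\cup\{a_0,\dots,a_r\}$. They are unordered.
2. The users are the members of $V$, a user $z$, and users $y_1,\dots,y_{t+2}$.
3. Each $v\in V$ is authorized for the steps it holds and for $a_1,\dots,a_r$. Each $y_i$ is authorized only for $a_0$. The user $z$ is authorized for everything.
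4. The constraints are either $\mathsf{atmost}(r+1)$, or $\mathsf{ent}(=,\{s\},\{a_0,\dots,a_r\})$ for all $s\in X$.

The entailment constraints together imply the cardinality constraint.

Suppose the system is $t$-robust. Player 1 assigns $a_0$, then $X$, then $a_1,\dots,a_r$, using $z$ for as long as $z$ is available. If a strike removes $z$, it removes at most $t$ other users. So some $y_i$ survives, and so does some team, which we list as $v_1,\dots,v_r$ with repetitions if necessary.

Player 1 then completes the unassigned steps. Step $a_0$ goes to $y_i$, each $a_j$ with $j\ge1$ goes to $v_j$, and each step of $X$ goes to a team member who holds it. If a step of $X$ went to $z$, then so did $a_0$. If it went to $v_j$, then so did $a_j$. The entailment constraints are satisfied, and $(W,t+1)\in\mathrm{ORCP}\subseteq\mathrm{SRCP}$.

Conversely, suppose $(W,t+1)\in\mathrm{SRCP}$, and let $\Delta\subseteq V$ have size at most $t$. A valid plan avoiding $\Delta\cup\{z\}$ gives $a_0$ to some $y_i$. It therefore gives $X$ to at most $r$ members of $V\setminus\Delta$, who form a team. ∎

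The reductions below store names in sets of steps. A **register** of width $h$ is a copy of $[h]\times\{0,1\}$. The **code** of a string $w\in\{0,1\}^h$ is the half $\{(j,w_j):j\in[h]\}$ of the register. One code contains another only if the two strings are equal.

### 5.2 Budgets Far Below $2^k$

*Proof of Theorem 5.1.* Let $\varphi$ be a $(q,f)$-formula with $N$ variables, and let $g\ge1$ be an integer to be chosen. Adding unused variables if necessary, split the variables into $t=\lceil N/g\rceil$ groups of size $g$. Each group shares a clause with fewer than $gfq$ other groups. Colour the groups greedily with $gfq$ colours, so that groups sharing a clause get different colours.

A *choice* is a pair $(i,\omega)$, where $\omega$ is a truth assignment to group $i$. Its *class* is the pair (colour of $i$, $\omega$). Number the classes $1,\dots,p$, where $p=gfq\,2^g$. Let $\mathcal E$ consist of the following sets of choices:

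- for each group, the set of all its choices;
- for each clause, the set of choices that make one of its literals true.

Then $\varphi$ is satisfiable if and only if some set of at most $t$ choices meets every member of $\mathcal E$. Moreover, each member of $\mathcal E$ has at most one choice in each class.

We build a cover system with $r=p+1$.

1. The set $X$ consists of marks $\mu_0,\dots,\mu_p$ and one register of width $h=\lceil\log t\rceil$ for each class.
2. A choice $(i,\omega)$ of class $c$ is a user. It holds $\mu_c$, and the code of $i$ in the register of class $c$.
3. For each class $c$, there are $t+1$ *fillers*. They hold only $\mu_c$.
4. For each $E\in\mathcal E$, there are $t+1$ *checkers*. They hold $\mu_0$, and all register elements except those held by members of $E$.

Every user holds exactly one mark, so a team has exactly one holder of each mark. Suppose its checker belongs to $E$. For $v\in E$ of class $c$, the code of $v$ must be supplied by the holder of $\mu_c$. That holder must be $v$. Thus every team contains a member of $\mathcal E$.

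Conversely, suppose a set $\Delta$ of at most $t$ users misses some $E\in\mathcal E$. Then $E$, a surviving checker of $E$, and one surviving filler for each class absent from $E$ form a team disjoint from $\Delta$. So the system is $t$-robust if and only if $\varphi$ is unsatisfiable.

Lemma 5.3 now gives a policy of size polynomial in $N$ and $2^g$, with budget $t+1$ and
$$k=p(2h+2)+3\le c_2\,g\,2^g\log t,$$
where $c_2$ depends only on $q$ and $f$.

For (1) and (2), take $\sigma$, $q$ and $f$ from Theorem 2.2. Fix $0<\varepsilon<1$, and let $g=\lfloor(1-\varepsilon)\log(1/\alpha)\rfloor$. For small $\alpha$ we have $c_2g2^g\le1/\alpha$, so the instance is $\alpha$-large. An algorithm with exponent $\kappa$ decides $\varphi$ in time $O^*(2^{\kappa N/g})$. Hence $\kappa(\alpha)\ge\sigma g$, which proves (1). Under SETH we may take $\sigma=1-\varepsilon$, which proves (2).

For (3), let $g=\lfloor(\log N)/(2b)\rfloor$. Then $k^b=o(N)$ and $\log k\le(1+o(1))g$. The supposed algorithm decides $\varphi$ in time $2^{(1-\varepsilon+o(1))N}$ for all $q$ and $f$. This contradicts Theorem 2.2(2). ∎

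### 5.3 Budgets Close to $2^k$

To prove Theorem 5.2, we must encode a hard instance with a budget of about $m$ in barely more than $\log m$ steps. There is no longer room to store the names of two different users in separate registers. Instead, the two ends of an edge will receive nearly complementary names.

We reduce from the following problem.

> **Problem:** Subcubic Vertex Cover
>
> **Instance:** A graph $G_0=(V_0,E_0)$ with $m$ vertices, each of degree 1, 2 or 3, and an integer $0\le t_0\le m$.
>
> **Question:** Is $\mathrm{vc}(G_0)\le t_0$?

Assume that $m$ is large. Let $\ell=\lceil\log m\rceil$, and let $L$ be an integer with $3\le L\le\ell$. Form a graph $G$ by replacing each edge $uv$ with a path $u=x_0,x_1,\dots,x_{2L+1}=v$. Subdividing an edge twice raises the vertex cover number by exactly one [18]. Hence
$$\mathrm{vc}(G)=\mathrm{vc}(G_0)+L|E_0|,\qquad |V(G)|=m+2L|E_0|\le4Lm.$$

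Names will change gradually along the paths, in one of two modes. In the **scattered** mode, put $\rho=\ell/L^2$. In the **windowed** mode, put $\rho=\ell/L$.

**Lemma 5.4.** *In either mode, one can compute in polynomial time an **address** $P(x)\subseteq[\ell]$ for each vertex $x$ of $G$, and a set $\Xi$ of at most $64m/\ell$ vertices, such that:*

1. *adjacent vertices have disjoint addresses;*
2. *no address is shared by more than $\ell^32^\rho$ vertices outside $\Xi$;*
3. *in the windowed mode, for each edge $xy$, the set $[\ell]\setminus(P(x)\cup P(y))$ lies in an interval of at most $2\rho$ coordinates.*

*Proof.* Choose independent uniform bits $\pi_u(i)$ for $u\in V_0$ and $i\in[\ell]$. For each $e\in E_0$ and $i\in[\ell]$, choose a *switch point* $w_e(i)\in[2L]$ as follows.

- In the scattered mode, the switch points are independent and uniform.
- In the windowed mode, $w_e(i)=\lceil i/w\rceil$, where $w=\lceil\ell/(2L)\rceil\le\rho$.

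View addresses as bit vectors. On the path of $e=uv$, bit $i$ of $P(x_j)$ is
$$\begin{cases}(\pi_u(i)+j)\bmod2&\text{if }j<w_e(i),\\ 0&\text{if }j=w_e(i),\\ (\pi_v(i)+j+1)\bmod2&\text{if }j>w_e(i).\end{cases}$$
Every $u\in V_0$ gets the address $\pi_u$ from each of its paths, so this is well defined. The vertices $x_j$ and $x_{j+1}$ have complementary bits at $i$ unless $w_e(i)\in\{j,j+1\}$. In that case one of the two bits is 0. This proves (1) and (3).

The *support* of $x$ is $\{x\}$ if $x\in V_0$, and is $\{u,v\}$ if $x$ is an inner vertex of the path of $uv$. For each $x$, at most $10L+2\le12L$ vertices have a support that meets the support of $x$.

Two vertices with disjoint supports have independent addresses. We claim that these coincide with probability at most $2^{\rho-\ell}$. In the windowed mode, this holds because each address has at least $\ell-w$ independent uniform bits. In the scattered mode, the coordinates are independent, and each bit equals 1 with probability $1/2-a$, where $a\in\{0,1/(4L)\}$. Two independent such bits agree with probability
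$$\tfrac12+2aa'\le\tfrac12\Big(1+\frac1{4L^2}\Big)\le2^{-1+1/L^2},$$
and the claim follows.

The expected number of ordered pairs $(x,x')$ with $P(x)=P(x')$, including those with $x=x'$, is therefore at most
$$4Lm\,\big(12L+4Lm\,2^{\rho-\ell}\big)\le64\,\ell^2m\,2^\rho.$$
We meet this bound deterministically by the method of conditional expectations. This takes polynomial time, because the collision probability of a pair is a product over coordinates, and each factor involves at most four bits and two switch points.

Let $\Xi$ be the set of vertices whose address belongs to more than $\ell^32^\rho$ vertices. Then (2) holds, and $|\Xi|\le64m/\ell$. ∎

**Removing the exceptional vertices.** For each independent set $I\subseteq\Xi$, let $\Gamma(I)$ be its neighbourhood, and put
$$G_I=G-(\Xi\cup\Gamma(I)),\qquad t_I=t_0+L|E_0|-|(\Xi\setminus I)\cup\Gamma(I)|.$$
Here $I$ is a guess for the part of $\Xi$ that lies outside the cover. Thus $\mathrm{vc}(G_0)\le t_0$ if and only if $\mathrm{vc}(G_I)\le t_I$ for some $I$. There are $2^{o(m)}$ sets $I$.

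We have $L|E_0|\ge3m/2$ and $|(\Xi\setminus I)\cup\Gamma(I)|\le3|\Xi|=o(m)$. So $t_I\ge\frac89L|E_0|$ for large $m$, and
$$m\le t_I\le2Lm,\qquad|V(G_I)|\le3t_I.\tag{2}$$

Fix $I$. Give distinct *ranks* to the vertices of $G_I$ that share an address. The **tag** of $x$ is the pair ($|P(x)|$, rank of $x$). By Lemma 5.4(2), a tag takes $\rho+O(\log\ell)$ bits. Note that
$$\text{if }P(x)\subseteq P(x')\text{ and }x,x'\text{ have the same tag, then }x=x'.\tag{3}$$
Finally, colour $G_I$ greedily with ten colours, so that distinct vertices at distance at most two get different colours.

The scattered mode has the smaller overhead $\rho$, but it needs a constraint that lists the edges.

**Lemma 5.5.** *In the scattered mode, one can construct in polynomial time a policy $W$ with $\ell+O(\rho+\log\ell)$ steps and one UI constraint, such that each of $(W,t_I+1)\in\mathrm{SRCP}$ and $(W,t_I+1)\in\mathrm{ORCP}$ is equivalent to $\mathrm{vc}(G_I)>t_I$.*

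*Proof.* Take one register for each colour, of width at least two and wide enough for a tag. Let $B(x)$ consist of $P(x)$ together with the code of the tag of $x$, placed in the register of its colour. Adjacent vertices have disjoint sets $B(x)$. By (3), $B(x)\subseteq B(x')$ implies $x=x'$.

The policy has the following components.

1. The steps are $[\ell]$, the ten registers, and $a_0,a_1$. They are unordered.
2. The users are the vertices of $G_I$, a user $z$, and $t_I+2$ *fillers* for each step.
3. A vertex $x$ is authorized for $B(x)$, a filler for its own step only, and $z$ for everything.
4. A plan $\theta$ satisfies the constraint if $\theta(a_0)=\theta(a_1)$, or if $G_I$ has an edge $xy$ such that $\theta$ is constant on $B(x)$ and constant on $B(y)$.

The constraint refers only to which steps share a user, so it is UI.

Suppose $\mathrm{vc}(G_I)>t_I$. Player 1 begins with $a_0$ and $a_1$, and uses $z$ for as long as possible. If $z$ is removed after both steps are assigned, the constraint already holds, and surviving fillers finish the workflow. If $z$ is removed earlier, both ends of some edge $xy$ survive. Player 1 gives $B(x)$ to $x$, gives $B(y)$ to $y$, and gives the other unassigned steps to fillers. So $(W,t_I+1)\in\mathrm{ORCP}\subseteq\mathrm{SRCP}$.

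Suppose instead that $\Delta$ is a vertex cover of size at most $t_I$. A valid plan avoiding $z$ gives $a_0$ and $a_1$ to different fillers. It is therefore constant on $B(x)$ and on $B(y)$ for some edge $xy$. Apart from $z$, only $x$ is authorized for all of $B(x)$, and only $y$ for all of $B(y)$. So the plan uses a member of $\Delta$. Hence $\Delta\cup\{z\}$ is a blocker, and $(W,t_I+1)\notin\mathrm{SRCP}$. ∎

In the windowed mode, the authorizations alone can describe the edges.

**Lemma 5.6.** *In the windowed mode, one can construct in polynomial time a cover system with $r=2$, $V=V(G_I)$ and $|X|=\ell+O(\rho+\log\ell)$, whose teams are exactly the edges of $G_I$.*

*Proof.* Let $xy$ be an edge in which $x$ has the smaller colour, and let $J$ be its interval from Lemma 5.4(3). The *label* of the edge records $J$, the set $P(y)\cap J$, and the tag of $y$. Write all labels as strings of a common length $h=O(\rho+\log\ell)$.

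The set $X$ consists of $[\ell]$, marks $\mu_1,\dots,\mu_{10}$, and a register $R_{cc'}$ of width $h$ for each pair of colours $c<c'$. The users hold the following elements, and no others.

1. A vertex $x$ holds $[\ell]\setminus P(x)$, and all marks except the mark of its own colour.
2. A vertex holds all of $R_{cc'}$ if its colour is neither $c$ nor $c'$.
3. For an edge $xy$ with colours $c<c'$, the vertex $x$ holds the code of the label in $R_{cc'}$, and $y$ holds the other half of $R_{cc'}$.

A vertex has at most one neighbour of each colour. So a vertex of colour $c$ or $c'$ holds either nothing or exactly half of $R_{cc'}$. The ends of an edge have disjoint addresses and different colours, so they form a team.

Conversely, the marks force any team to consist of two vertices $x$ and $y'$ with colours $c<c'$. Since they cover $R_{cc'}$, there are edges $xy$ and $x'y'$, both with colours $c<c'$, that have the same label. Let $J$ be the interval in this label.

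Since $x$ and $y'$ cover $[\ell]$, the address $P(y')$ is disjoint from $P(x)$. Outside $J$, the address $P(y)$ is the complement of $P(x)$. Hence $P(y')\setminus J\subseteq P(y)\setminus J$. Inside $J$, the label shows that $P(y')$ and $P(y)$ agree. The label also shows that $y$ and $y'$ have the same tag. By (3), $y'=y$, so the team is an edge. ∎

This cover system is $t_I$-robust if and only if $\mathrm{vc}(G_I)>t_I$. Lemma 5.3 turns it into a simple policy of either kind, with budget $t_I+1$. By (2), the policy has at most $4t_I+3$ users. Add users with no authorizations until $n=20(t_I+1)$.

*Proof of Theorem 5.2.* In either mode, we have reduced $(G_0,t_0)$ to $2^{o(m)}$ resiliency instances of polynomial size. Their budgets lie between $m$ and $2Lm+1$. For an absolute constant $c_3$, they satisfy
$$\ell\le k\le\ell+c_3(\rho+\log\ell).$$

Let $\delta=1-\alpha$. For (1), use the scattered mode with $L=\max\{3,\lceil\sqrt{2c_3/\delta}\,\rceil\}$. For (2), use the windowed mode with $L=\max\{3,\lceil2c_3/\delta\rceil\}$. In both cases $c_3\rho\le\delta\ell/2$. So for large $m$,
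$$k\le(1+\delta)\log m\le(\log m)/\alpha,$$
and the instances are $\alpha$-large. An algorithm with exponent $\kappa$ solves Subcubic Vertex Cover in time $2^{2\kappa Lm+o(m)}$. Theorem 2.2(3) gives $\kappa(\alpha)\ge\sigma/(2L)$, which proves (1) and (2).

For (3), use the windowed mode with $L=\ell$. Then $k=\log m+O(\log k)$, so $2^k/k^b=o(m)$ for a suitable constant $b$. The supposed algorithm would solve Subcubic Vertex Cover in time $2^{o(m)}$. ∎

## 6 Related Work

Workflow resiliency is due to Wang and Li [20]. One-shot resiliency, the characterization used in Lemma 4.3, and the question of large budgets come from Fong [9].

Cohen *et al.* [3] introduced UI constraints and showed that satisfiability is FPT for them. Gutin and Wahlström [11] proved that the resulting $2^{k\log k}$ bound is optimal under SETH. That is the case $t=0$. Our grouping of variables in §5.2 is a standard device that they also use. The closest algorithmic result is that of Crampton *et al.* [4], who obtain an FPT algorithm in $k+t$ by marking a bounded number of users per block. The replacement step in Lemma 4.4 is of the same kind. We know of no earlier result that determines how the exponential dependence on $t$ varies with $k$.

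Robustness of cover systems is the one-team case of the Resiliency Checking Problem in access control. Crampton, Gutin and Watrigant [6] gave both a search-tree algorithm and a doubly exponential algorithm for that problem, and its parameterized classification was completed in [5]. The checkers of §5.2 follow the Hitting Set reduction of [6, Theorem 4]. That reduction uses polynomially many resources, whereas ours uses logarithmically many for fixed $\alpha$. Theorems 5.1 and 5.2(2, 3) are proved through cover systems, so they also hold for that problem, with the number of resources in place of $k$.

Several ingredients come from outside access control. The reduce-and-branch procedure of Lemma 4.6, and the drop in the gap at each move, are taken from work on Vertex Cover above its LP bound [16, 17]. We add the link between gap and degree (Lemma 4.5) and the resulting count of runs. The count of wasteful vertices resembles Bollobás's set-pair argument [2].

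Alon [1] showed that a bounded-degree graph is the disjointness graph of subsets of a universe of size $O(\log m)$. In §5.3 we need the leading constant to be close to 1, and we pay for this with subdivisions. The windowed mode is a form of bit-fixing routing in the hypercube [19]. Encodings of logarithmic size underlie other doubly exponential lower bounds, such as those of [7, 10]. The derandomization in Lemma 5.4 goes back to Erdős and Selfridge [8].

## 7 Conclusion and Future Work

For user-independent constraints and budgets $t\ge2^{\alpha k}$, we have determined the exponential cost of static and one-shot resiliency up to a constant factor in the exponent, assuming ETH. The lower bounds apply to every solution method. In particular, they apply to Fong's ASP encodings once these are extended to cardinality or entailment constraints, as he suggests.

Three questions remain.

1. For simple policies and $\alpha$ near 1, our bounds place the budget exponent between $\Omega(1-\alpha)$ and $O(\sqrt{1-\alpha})$. What is its true order?
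2. What is the best exponent $b$ for which time $O^*(2^{O(2^k/k^b)})$ suffices with an unrestricted budget?
3. Lemma 4.4 lets a solver ignore users with small blocks after one initial guess. Does this pruning make the ASP encodings faster in practice?
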